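\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
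\newcommand{\bJ}{\bm{J}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\ginv}{\bg_{\mathrm{inv}}}
\newcommand{\hginv}{\widehat{\bg}_{\mathrm{inv}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof that Manifold Gradient Descent Solves\\ Multi-Channel Sparse Blind Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-channel sparse blind deconvolution, an unknown filter of length $n$ is to be recovered from its circular convolutions with $p$ unknown sparse signals. Shi and Chi proved that a smoothed $\ell_1$ loss for this problem has a benign geometry on a large part of the sphere, and that randomly initialized manifold gradient descent recovers the filter. We give a short, self-contained proof of both results. In coordinates given by ratios of entries, a gradient step is a diagonal contraction plus a small error. The contraction factor comes from a one-dimensional Gaussian integral, and the error from one covering argument. The same recursion confines the iterates to their basin and drives them to the solution. The guarantees also become stronger: the sample size no longer depends on the condition number of the filter, the smoothing parameter may be a constant, and the required $p$ falls from $n^{4.5}$ to $n^4$, up to logarithmic factors.
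\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In seismology, neural recording and microscopy, one often sees the response of a single unknown system to many different sparse excitations. Multi-channel sparse blind deconvolution (MSBD) asks for the system given only these responses. The data are
\[
\by_i=\bg\circledast\bx_i=\cC(\bg)\bx_i\in\R^n,\qquad i=1,\dots,p,
\]
where $\bg$ is the filter, the $\bx_i$ are sparse, and $\cC(\bg)=[g_{j-k+1}]_{j,k}$ is the circulant matrix with first column $\bg$. We assume that $\cC(\bg)$ is invertible and write $\cC(\bg)^{-1}=\cC(\ginv)$. The target is the inverse filter $\ginv$, up to a sign and a cyclic shift.

\subsection{Nonconvex Optimization on the Sphere}

Convolving the data with $\ginv$ makes them sparse. Shi and Chi \cite{SC} therefore minimize
\begin{equation}\label{eq:loss}
\widetilde f(\bq)=\frac1p\sum_{i=1}^p\psi_\mu\big(\cC(\by_i)\bR\bq\big)\quad\text{over }\|\bq\|=1,
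\qquad
\bR=\Big[\frac1{\theta np}\sum_{i=1}^p\cC(\by_i)^\top\cC(\by_i)\Big]^{-1/2}.
\end{equation}
Here $\psi_\mu(t)=\mu\log\cosh(t/\mu)$ is summed over the entries of a vector argument, $\theta$ is the sparsity level, and $\bR$ is a pre-conditioner in the manner of \cite{SQW,LB}. Their algorithm is manifold gradient descent (MGD) with a fixed step size $\eta$:
\begin{equation}\label{eq:mgd}
\bq^{(t+1)}=\frac{\bq^{(t)}-\eta\,\partial\widetilde f(\bq^{(t)})}{\|\bq^{(t)}-\eta\,\partial\widetilde f(\bq^{(t)})\|},
\qquad
\partial\widetilde f(\bq)=(\bI-\bq\bq^\top)\nabla\widetilde f(\bq).
\end{equation}
After $T$ steps it returns $\hginv=\bR\bq^{(T)}$.

\subsection{Optimization Geometry and Manifold Gradient Descent}

The main theorem of \cite{SC} says that this method succeeds from a few random starting points once $p$ is a large enough polynomial in $n$. We prove it in the following sharper form.

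\begin{theorem}[Informal]
Let the inputs be Bernoulli-Gaussian with a fixed $\theta\le 1/2$, and let $\mu$ be a small constant. For any invertible filter and $p\gtrsim n^4\log^3n$, with high probability one of $O(\log n)$ randomly initialized runs of MGD recovers the filter accurately within $O(n\log n)$ iterations.
\end{theorem}

The proof rests on three observations.
\begin{enumerate}
\item Circulant matrices commute, so the filter cancels \emph{exactly} from \eqref{eq:loss}, up to a rotation.
\item The population gradient at $\bh$ has entries $a_kh_k$. One scalar inequality bounds the gaps between the $a_k$ throughout a basin, at all distances from the solution.
\item If $h_n$ is the dominant entry, MGD acts on the ratios $r_k=h_k/h_n$ by
\[
\br\longmapsto(\bI-\tau\bD)\br+\text{small error},\qquad \bD=\diag(a_k-a_n)_{k<n}\succ\bm0 .
\]
A diagonal contraction contracts both the $\ell_\infty$ and the $\ell_2$ norm. The first keeps the iterates in the basin, and the second gives convergence.
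\end{enumerate}

\subsection{Paper Organization and Notation}

Section~\ref{sec:main} states the results and checks that they contain those of \cite{SC}. Section~\ref{sec:analysis} lists the lemmas, and Sections~\ref{sec:related} and~\ref{sec:discussion} discuss related work and open points. Complete proofs are in the appendix. The only results quoted there are Hoeffding's inequality, Bernstein's inequality and the size of a net of a ball.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\be_i$ for the standard basis vectors, and $\bar\bv$ for the first $n-1$ entries of $\bv\in\R^n$. Indices of entries are read modulo $n$, and $\log_+=\max\{\log,0\}$. The letters $c,C$ denote positive universal constants that may vary, while $c_0,C_1,C_\star$ are fixed ones. The relation $a\lesssim b$ means $a\le Cb$.

\section{Main Results}\label{sec:main}

\begin{definition}[Bernoulli-Gaussian model]
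A vector $\bx\in\R^n$ has law $\mathrm{BG}(\theta)$ if $x_j=\Omega_jz_j$, where all $\Omega_j\sim\mathrm{Bernoulli}(\theta)$ and $z_j\sim\mathcal N(0,1)$ are independent.
\end{definition}

Throughout, $\bx_1,\dots,\bx_p$ are independent with law $\mathrm{BG}(\theta)$, the constant $C_\star$ is sufficiently large, and
\[
n,p\ge2,\qquad 0<\theta\le\tfrac12,\qquad 0<\mu\le10^{-3},\qquad 0<\xi<1 .
\]

\subsection{Geometry of the Empirical Loss}

If $\cC(\bg)$ is orthogonal, the pre-conditioner can be omitted. In the variable $\bh=\cC(\bg)\bq$ the loss is then
\[
f_o(\bh)=\frac1p\sum_{i=1}^p\psi_\mu\big(\cC(\bx_i)\bh\big),
\]
and the solutions are $\pm\be_i$. As in \cite{GBW,BJS,SC}, their basins are the sets
\[
\cS_\xi^{(i\pm)}=\Big\{\bh:\ \|\bh\|=1,\ \pm h_i\ge\sqrt{1+\xi}\,\max_{j\ne i}|h_j|\Big\}.
\]
We parametrize $\cS_\xi^{(n+)}$ by $\bh(\bw)=(\bw,\sqrt{1-\|\bw\|^2})$ and put $\phi_o(\bw)=f_o(\bh(\bw))$. With $\rho=\mu/(4\sqrt2)$, the parameter domain is the union of
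\[
\cQ_1=\{\bw:\ \bh(\bw)\in\cS_\xi^{(n+)},\ \|\bw\|\ge\rho\}
\qquad\text{and}\qquad
\cQ_2=\{\bw:\ \|\bw\|\le\rho\}.
\]

\begin{theorem}[Geometry in the orthogonal case]\label{thm:orth}
Suppose that
\begin{equation}\label{eq:p-orth}
p\ge C_\star\frac{n^4}{\theta^2\xi^2}\log\frac p\mu .
\end{equation}
Then, with probability at least $1-Cp^{-7}$,
\begin{equation}\label{eq:geometry}
\frac{\bw^\top\nabla\phi_o(\bw)}{\|\bw\|}\ge c\,\xi\theta\quad\text{on }\cQ_1,
\qquad\qquad
\nabla^2\phi_o(\bw)\succeq\frac{n\theta}{50\mu}\bI\quad\text{on }\cQ_2,
\end{equation}
and $\phi_o$ has exactly one local minimizer $\bw_o^\star$ in $\cQ_1\cup\cQ_2$, which obeys $\|\bw_o^\star\|\lesssim\frac\mu\theta\sqrt{(\log p)/p}$.
\end{theorem}

\paragraph{Extension to the general case.}
Define
\[
\bSig=\frac1{\theta np}\sum_{i=1}^p\cC(\bx_i)^\top\cC(\bx_i),
\qquad
\bU=\cC(\bg)\big(\cC(\bg)^\top\cC(\bg)\big)^{-1/2}.
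\]
The matrix $\bU$ is deterministic and orthogonal, and $\bSig$ will be invertible on the events we consider. All these matrices are circulant, so they commute. Hence $\bR=(\cC(\bg)^\top\cC(\bg))^{-1/2}\bSig^{-1/2}$. In the rotated variable $\bh=\bU\bq$, which is also the one used in \cite{SC}, we obtain
\begin{equation}\label{eq:cancel}
\cC(\bg)\bR\bq=\bSig^{-1/2}\bh,
\qquad
f(\bh):=\widetilde f(\bU^\top\bh)=f_o(\bSig^{-1/2}\bh).
\end{equation}
Thus $f$ does not depend on the filter. Put $\phi(\bw)=f(\bh(\bw))$.

\begin{theorem}[Geometry in the general case]\label{thm:gen}
Suppose that
\begin{equation}\label{eq:p-gen}
p\ge C_\star\frac{n^3(n+\mu^{-2})}{\theta^2\xi^2}\log p .
\end{equation}
Then, with probability at least $1-Cp^{-7}$, the function $\phi$ satisfies \eqref{eq:geometry} and has exactly one local minimizer $\bw^\star$ in $\cQ_1\cup\cQ_2$, which obeys $\|\bw^\star\|\lesssim\frac1\theta\sqrt{(\log p)/p}$.
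\end{theorem}

Both $f_o$ and $f$ are even, and both are invariant under cyclic shifts because shifts commute with circulants. Anything proved on $\cS_\xi^{(n+)}$ therefore holds on all $2n$ basins, on the same event.

\subsection{Convergence Guarantees of MGD}

The rotated iterates $\bh^{(t)}=\bU\bq^{(t)}$ follow \eqref{eq:mgd} with $f$ in place of $\widetilde f$. Their statistical accuracy is governed by
\[
\varepsilon_p=\frac{1+\mu\sqrt n}{\theta}\sqrt{\frac{\log p}p}.
\]

\begin{theorem}\label{thm:mgd}
Under \eqref{eq:p-gen}, the following holds with probability at least $1-Cp^{-7}$. For every $\bh^{(0)}\in\cS_\xi^{(i\pm)}$, every $0<\eta\le\mu/(4n\theta)$ and every $\epsilon>0$, all iterates lie in $\cS_\xi^{(i\pm)}$, and $\|\bh^{(T)}\mp\be_i\|\le C\varepsilon_p+\epsilon$ whenever
\begin{equation}\label{eq:T}
T\ge C\Big(\frac1{\eta\xi\theta}+\frac{\mu}{n\theta\eta}\log_+\frac\mu\epsilon\Big).
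\end{equation}
\end{theorem}

Let $\dist(\hginv,\ginv)$ be the Euclidean distance from $\hginv$ to the nearest signed cyclic shift of $\ginv$.

\begin{corollary}[Recovery from random initializations]\label{cor:main}
Take $\xi=1/(4\log n)$ and let $p,\eta,T$ be as in Theorem~\ref{thm:mgd}. Run MGD from $K$ independent uniform points of the sphere. With probability at least $1-Cp^{-7}-2^{-K}$, one of the outputs satisfies
\[
\dist(\hginv,\ginv)\le\frac{C\varepsilon_p+\epsilon}{\sigma_{\min}(\cC(\bg))}.
\]
\end{corollary}

So $K=O(\log n)$ runs make the failure probability polynomially small. With $\eta=\mu/(4n\theta)$, each run needs $O(\mu^{-1}n\log n+\log_+(\mu/\epsilon))$ iterations.

\subsection{Comparisons to Existing Approaches}

\paragraph{Statements.}
Theorems~\ref{thm:orth}--\ref{thm:mgd} and Corollary~\ref{cor:main} imply the results with the same numbers in \cite{SC}; see Table~\ref{tab}. Only the sample sizes need comment. In the general case, the range of $\mu$ in \cite{SC} forces $n\le\mu^{-2}$, so the sample sizes in their Theorem~3 and Corollary~1 imply \eqref{eq:p-gen}. In the orthogonal case, their hypothesis gives $p\ge CN\log(N/\mu)$ with $N=n^4/(\theta\xi)^2$. For large $C$ this implies \eqref{eq:p-orth}, since $p/\log(p/\mu)$ increases with $p$.

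\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.55}
\begin{tabular}{lll}
\toprule
 & Shi and Chi \cite{SC} & This paper\\
\midrule
upper limit on $\theta$ & $1/3$ & $1/2$\\
upper limit on $\mu$ & $c\min\{\theta,\xi^{1/6}n^{-3/4}\}$ & $10^{-3}$\\
samples, orthogonal case & $\frac{n^4\log n}{\theta^2\xi^2}\log\frac{n^3\log p}{\mu\theta\xi}$ & $\frac{n^4}{\theta^2\xi^2}\log\frac p\mu$\\
samples, general case & $\frac{\kappa^8n^3\log^4p\,\log^2n}{\theta^4\mu^2\xi^2}$ & $\frac{n^3(n+\mu^{-2})\log p}{\theta^2\xi^2}$\\
error, orthogonal case & $\frac\mu\theta\sqrt{(\log^2p)/p}$ & $\frac\mu\theta\sqrt{(\log p)/p}$\\
error, general case & $\frac{\kappa^4}{\theta^2}\sqrt{(n\log^3p\,\log^2n)/p}$ & $\frac{1+\mu\sqrt n}{\theta}\sqrt{(\log p)/p}$\\
largest step size & $\frac{\mu\xi\theta}{n^2\sqrt{\log(np)}}$ & $\frac{\mu}{n\theta}$\\
first term in \eqref{eq:T} & $\frac n{\mu\eta\xi\theta}$ & $\frac1{\eta\xi\theta}$\\
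\bottomrule
\end{tabular}
\caption{Hypotheses and conclusions. The last six rows omit universal constants, and $\kappa$ is the condition number of $\cC(\bg)$.}
\label{tab}
\end{table}

\paragraph{Proofs.}
The analysis in \cite{SC} cuts the population landscape into three radial zones. Two are imported from Sun, Qu and Wright \cite{SQW}, and the third is treated by a seventh-order expansion of Gaussian integrals. It continues with three covering arguments and with separate perturbation bounds for the gradient, the Hessian and a family of directional derivatives. Invariance of the basin is proved by cases, and local convergence by strong convexity and smoothness.

Here the population landscape is derived from scratch in Lemma~\ref{lem:pop}, with no expansion. There is one covering argument and one perturbation bound, and both are applied to Euclidean derivatives before any chart is introduced. Invariance and both phases of convergence follow from the single identity \eqref{eq:step}. The recovery guarantee does not use strong convexity.

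The closest other analysis of MSBD is that of Qu, Li and Zhu \cite{QLZ}, for the Huber loss and roughly $\max\{n,\kappa^8/\mu^2\}n^4$ samples. They prove a regularity condition and an invariance condition separately. Their gradient phase reaches accuracy $O(\mu)$, after which a second algorithm rounds to the exact solution. We do not consider rounding.

\paragraph{Borrowed ideas.}
The basins, and the use of coordinate ratios to show that they are invariant, come from Gilboa, Buchanan and Wright \cite{GBW} and Bai, Jiang and Sun \cite{BJS}. For the $\ell_1$ loss, \cite{BJS} also has the factorization $a_kh_k$ and deduces its empirical estimates from one uniform bound on the subdifferential. The Gaussian integration by parts and the cancellation \eqref{eq:gap} appear in the proofs of \cite[Lemma~1 and Proposition~3]{SC}. The chart, and the restriction to $\{x_n=0\}$ in the Hessian bound, follow \cite{SQW}. Measuring progress by the tangent of an angle is classical for the power method. What we add is the gap estimate \eqref{eq:gapbound} at all scales, the use of the ratio recursion for the whole trajectory, and the observation that \eqref{eq:cancel} removes $\kappa$.

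\section{Overview of the Analysis}\label{sec:analysis}

We handle the two cases together by writing $f(\bh)=f_o(\bA\bh)$ and $\phi(\bw)=f(\bh(\bw))$. In the orthogonal case $\bA=\bI$ and \eqref{eq:p-orth} is assumed. In the general case $\bA=\bSig^{-1/2}$ and \eqref{eq:p-gen} is assumed.

\subsection{Proof Outline of Theorems~\ref{thm:orth} and~\ref{thm:gen}}\label{sec:outline-geo}

For $\bu\in\R^n$ let $F(\bu)=\E\,\psi_\mu(\bx^\top\bu)$, where $\bx\sim\mathrm{BG}(\theta)$. Each row of $\cC(\bx)$ has the law of $\bx$, so $\E f_o=nF$.

\begin{lemma}[Population loss]\label{lem:pop}
There is a universal $c_0\in(0,1]$ for which the following hold.
\begin{enumerate}
\item[(a)] At a unit vector $\bh$ we have $\nabla F(\bh)=(a_kh_k)_{k\le n}$, where $a_k=a_k(\bh)\in[0,\theta/\mu]$ and
\begin{equation}\label{eq:gapbound}
a_k-a_n\ge c_0\theta\,\frac{h_n^2-h_k^2}{\mu+\|\bar\bh\|}\qquad\text{whenever }|h_k|\le|h_n| .
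\end{equation}
\item[(b)] If $\|\bar\bu\|\le\mu/2$, then $\bv^\top\nabla^2F(\bu)\bv\ge\theta\|\bar\bv\|^2/(8\mu)$ for all $\bv\in\R^n$.
\end{enumerate}
\end{lemma}

The next lemma contains all that we need about the sample. Set
\[
\alpha=\frac1\theta\sqrt{\frac{\log p}p},\qquad\beta=\sqrt{\frac{n\log(p/\mu)}p}.
\]

\begin{lemma}[Concentration]\label{lem:conc}
There is a universal $C_1\ge1$ such that, if $C_1\beta\le1$, then with probability at least $1-Cp^{-7}$:
\begin{enumerate}
\item[(a)] $\|\frac1n\nabla f_o(\bu)-\nabla F(\bu)\|\le C_1\beta$ and $\|\frac1n\nabla^2f_o(\bu)-\nabla^2F(\bu)\|\le C_1\beta/\mu$ for all $\|\bu\|\le2$;
\item[(b)] $\|\bSig-\bI\|\le C_1\alpha$;
\item[(c)] $\|\nabla\phi_o(\bm0)\|\le C_1n\theta\alpha$.
\end{enumerate}
\end{lemma}

We work on this event from now on. For $\bh\in\cS_\xi^{(n+)}$ put
\[
\bw=\bar\bh,\qquad \br=\frac{\bw}{h_n},\qquad \bJ=[\,\bI,\ -\br\,],\qquad
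\bD=\diag(a_k-a_n)_{k<n},\qquad
\gamma=c_0\theta\,\frac{h_n^2-\|\bw\|_\infty^2}{\mu+\|\bw\|}.
\]
Then $h_n\ge n^{-1/2}$, $\bJ\bh=\bm0$ and $\|\bJ\|=\sqrt{1+\|\br\|^2}=1/h_n$. By Lemma~\ref{lem:pop}(a), $\gamma\bI\preceq\bD\preceq(\theta/\mu)\bI$.

\begin{lemma}[Diagonal form of the gradient]\label{lem:form}
The number $\delta=C_1\beta+6\theta\|\bA-\bI\|/\mu$ is at most $10^{-3}c_0\theta\xi n^{-3/2}$, and $\|\bA-\bI\|\le C_1\alpha$. At each $\bh\in\cS_\xi^{(n+)}$ there is a vector $\bd$ with $\|\bd\|\le\delta$ and
\begin{equation}\label{eq:form}
\nabla f(\bh)=n\big(\nabla F(\bh)+\bd\big),\qquad
\nabla\phi(\bw)=\bJ\nabla f(\bh)=n(\bD\bw+\bJ\bd).
\end{equation}
Moreover,
\begin{equation}\label{eq:gamma}
\frac\delta{h_n}\le\frac\gamma4\ \text{ on }\cQ_1\cup\cQ_2,\qquad
\gamma\|\bw\|-\frac\delta{h_n}\ge\frac{c_0\theta\xi h_n^2}{15}\ \text{ on }\cQ_1,\qquad
\gamma\ge\gamma_0:=\frac{c_0\theta}{2\mu}\ \text{ on }\cQ_2 .
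\end{equation}
\end{lemma}

The gradient bound in \eqref{eq:geometry} is immediate from this lemma. The Hessian bound follows from Lemmas~\ref{lem:pop}(b) and~\ref{lem:conc}(a), applied directly at the point $\bA\bh$. Appendix~\ref{app:geo} has the proofs.

\subsection{Proof Outline of Theorem~\ref{thm:mgd}}\label{sec:outline-mgd}

In the coordinates $\br$, the basin is the cube $\|\br\|_\infty\le(1+\xi)^{-1/2}$ and the solution is its center. These coordinates are unaffected by the normalization in \eqref{eq:mgd}, so the update has an exact and simple form.

\begin{lemma}[One step]\label{lem:step}
Let $\bh\in\cS_\xi^{(n+)}$ and $0<\eta\le\mu/(4n\theta)$. The next iterate $\bh^+$ has $h_n^+>0$, and its ratio vector is
\begin{equation}\label{eq:step}
\br^+=(\bI-\tau\bD)\br-\frac{\tau}{h_n}\bJ\bd
\qquad\text{for some }\tau\in\Big[\frac{n\eta}2,\frac\mu{2\theta}\Big].
\end{equation}
\end{lemma}

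Theorem~\ref{thm:mgd} follows by taking the $\ell_\infty$ and $\ell_2$ norms of \eqref{eq:step} and using \eqref{eq:gamma}. This does not require Lemma~\ref{lem:pop}(b), Lemma~\ref{lem:conc}(c) or the Hessian half of Lemma~\ref{lem:conc}(a). For Corollary~\ref{cor:main} we also need the measure of the basins. Such bounds are known \cite{GBW,BJS}, and we include a short proof.

\begin{lemma}[Random initialization]\label{lem:init}
A uniform point of the sphere lies in one of the sets $\cS_\xi^{(i\pm)}$ with probability at least $n^{-5\xi/2}$. For $\xi=1/(4\log n)$ this is $e^{-5/8}>1/2$.
\end{lemma}

Appendix~\ref{app:mgd} has the proofs.

\section{Further Related Work}\label{sec:related}

\paragraph{Provable blind deconvolution.}
Wang and Chi \cite{WC} solve MSBD by linear programming when the filter is close to a spike and the inputs are very sparse. Li and Bresler \cite{LB} treat general invertible filters by maximizing an $\ell_4$ norm on the sphere, with about $n^9$ samples. Wang et al.\ \cite{WGYCS} study a different model, in which all inputs share one support, through second-order stationary points.

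\paragraph{Provable dictionary learning.}
The function $F$ is also the population loss for orthogonal dictionary learning in \cite{SQW,GBW}, so Lemma~\ref{lem:pop} applies there unchanged. Wang, Zarifis and Diakonikolas \cite{WZD} develop a general alignment condition for gradient descent on the sphere with diminishing steps. Among their examples is a local guarantee for the population $\ell_1$ loss of dictionary learning.

\section{Discussions}\label{sec:discussion}

The guarantees of \cite{SC} reduce to a scalar inequality, a uniform law of large numbers and a diagonal recursion. Two questions remain outside this argument.
\begin{itemize}
\item \emph{Fewer samples.} Lemma~\ref{lem:conc}(a) gains nothing from averaging over the $n$ rows of $\cC(\bx_i)$. The experiments in \cite{SC,QLZ} suggest that $n^4$ is far from necessary.
\item \emph{Other input laws.} The formula for $a_k$ uses Gaussian amplitudes. Other distributions would need a substitute for Lemma~\ref{lem:pop}(a).
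\end{itemize}

\begin{thebibliography}{10}
\bibitem{SC} L.~Shi and Y.~Chi, ``Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently,'' arXiv:1911.11167, 2019.
\bibitem{SQW} J.~Sun, Q.~Qu, and J.~Wright, ``Complete dictionary recovery over the sphere I: Overview and the geometric picture,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~2, pp.~853--884, 2017.
\bibitem{LB} Y.~Li and Y.~Bresler, ``Multichannel sparse blind deconvolution on the sphere,'' arXiv:1805.10437, 2018.
\bibitem{GBW} D.~Gilboa, S.~Buchanan, and J.~Wright, ``Efficient dictionary learning with gradient descent,'' arXiv:1809.10313, 2018.
\bibitem{BJS} Y.~Bai, Q.~Jiang, and J.~Sun, ``Subgradient descent learns orthogonal dictionaries,'' arXiv:1810.10702, 2018.
\bibitem{QLZ} Q.~Qu, X.~Li, and Z.~Zhu, ``A nonconvex approach for exact and efficient multichannel sparse blind deconvolution,'' in \emph{NeurIPS}, 2019; arXiv:1908.10776.
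\bibitem{WC} L.~Wang and Y.~Chi, ``Blind deconvolution from multiple sparse inputs,'' \emph{IEEE Signal Process. Lett.}, vol.~23, no.~10, 2016.
\bibitem{WGYCS} W.~Wang, B.~Guo, Z.~Yang, S.~Chen, and J.~Shi, ``Jointly sparse blind deconvolution via Riemannian optimization,'' arXiv:2608.04465, 2026.
\bibitem{WZD} P.~Wang, N.~Zarifis, and J.~Diakonikolas, ``Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle,'' arXiv:2609.07723, 2026.
\bibitem{V} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Prerequisites}

We have $\psi_\mu'(t)=\tanh(t/\mu)$ and $\psi_\mu''(t)=\mu^{-1}\sech^2(t/\mu)\in(0,1/\mu]$. Given the support of $\bx\sim\mathrm{BG}(\theta)$, the variable $\bx^\top\bv$ is centered Gaussian with variance $\sum_j\Omega_jv_j^2\le\|\bv\|^2$. So for $\|\bv\|\le2$ it has sub-Gaussian norm $O(1)$, and both it and its square have sub-exponential norm $O(1)$. We use three textbook facts \cite[Sections~2.6, 2.8 and~4.2]{V}.

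\begin{fact}[Hoeffding]
If $X_1,\dots,X_N$ are independent and centered, with sub-Gaussian norms at most $B$, then $\Prob(|\sum_iX_i|>t)\le2\exp(-ct^2/(NB^2))$ for $t>0$.
\end{fact}

\begin{fact}[Bernstein]
If $X_1,\dots,X_p$ are i.i.d.\ with sub-exponential norm at most $B$, then $\Prob(|\frac1p\sum_iX_i-\E X_1|>t)\le2\exp(-cpt^2/B^2)$ for $0<t\le B$.
\end{fact}

\begin{fact}[Nets]
For $0<\nu\le1$, the unit ball of $\R^n$ contains a $\nu$-net with at most $(3/\nu)^n$ points.
\end{fact}

\section{Proofs for Section~\ref{sec:outline-geo}}\label{app:geo}

\subsection{Proof of Lemma~\ref{lem:pop}}

(a) Let $Z\sim\mathcal N(0,1)$ and $G(s)=\E\,\psi_\mu''(\sqrt s\,Z)\in(0,1/\mu]$. Gaussian integration by parts in $z_k$ gives
\[
[\nabla F(\bh)]_k=\E\big[\Omega_kz_k\psi_\mu'(\bx^\top\bh)\big]=a_kh_k,
\qquad
a_k:=\E\Big[\Omega_k\,G\Big(\sum_j\Omega_jh_j^2\Big)\Big]\in[0,\theta/\mu].
\]
For $k<n$, the outcomes with $\Omega_k=\Omega_n$ cancel in $a_k-a_n$. With $V=\sum_{j\ne k,n}\Omega_jh_j^2$, this leaves
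\begin{equation}\label{eq:gap}
a_k-a_n=\theta(1-\theta)\,\E\big[G(V+h_k^2)-G(V+h_n^2)\big].
\end{equation}
The function $\chi(t)=\sech^2(t)\tanh(t)/t$, with $\chi(0)=1$, is positive, continuous and bounded. Differentiate $G$ under the expectation and keep only the event $|Z|\le b$, where $b=\mu/\sqrt{s+\mu^2}\le1$. On this event the argument of $\chi$ lies in $[-1,1]$, so
\[
-G'(s)=\mu^{-3}\,\E\big[Z^2\chi(\sqrt s\,Z/\mu)\big]\ge c\mu^{-3}b^3=c\,(s+\mu^2)^{-3/2}.
\]
Put $\sigma_1^2=V+h_k^2+\mu^2$ and $\sigma_2^2=V+h_n^2+\mu^2$. Then $\sigma_1\le\sigma_2\le\sqrt2$ and $\sigma_1\le\mu+\|\bar\bh\|$. Integrating the last bound, the bracket in \eqref{eq:gap} is at least
\[
2c\Big(\frac1{\sigma_1}-\frac1{\sigma_2}\Big)
=\frac{2c\,(h_n^2-h_k^2)}{\sigma_1\sigma_2(\sigma_1+\sigma_2)}
\ge\frac c2\cdot\frac{h_n^2-h_k^2}{\mu+\|\bar\bh\|}.
\]
Since $1-\theta\ge1/2$, this proves \eqref{eq:gapbound}.

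(b) For any $\bv$ we have $\E(\bar\bx^\top\bar\bv)^2=\theta\|\bar\bv\|^2$ and $\E(\bar\bx^\top\bar\bv)^4=3\,\E(\sum_{j<n}\Omega_jv_j^2)^2\le3\theta\|\bar\bv\|^4$. In $\bv^\top\nabla^2F(\bu)\bv=\E[(\bx^\top\bv)^2\psi_\mu''(\bx^\top\bu)]$, keep only the event $\Omega_n=0$. Then $\sech^2t\ge1-t^2$ and the Cauchy--Schwarz inequality give
\[
\bv^\top\nabla^2F(\bu)\bv
\ge\frac1{2\mu}\,\E\Big[(\bar\bx^\top\bar\bv)^2\Big(1-\frac{(\bar\bx^\top\bar\bu)^2}{\mu^2}\Big)\Big]
\ge\frac{\theta\|\bar\bv\|^2}{2\mu}\Big(1-\frac{3\|\bar\bu\|^2}{\mu^2}\Big).
\]
The last factor is at least $1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Note that $\beta\le1$ implies $n\le p$.

(a) Let $Y_{\bu,\bv}(\bx)$ be either $\tanh(\bx^\top\bu/\mu)\,(\bx^\top\bv)$ or $\sech^2(\bx^\top\bu/\mu)\,(\bx^\top\bv)^2$. We claim that
\begin{equation}\label{eq:uniform}
\sup_{\|\bu\|,\|\bv\|\le2}\Big|\frac1p\sum_{i=1}^pY_{\bu,\bv}(\bx_i)-\E\,Y_{\bu,\bv}(\bx)\Big|\le C_1\beta .
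\end{equation}
First let $\bu$ and $\bv$ range over a $\mu p^{-10}$-net of the ball. There are at most $(6p^{10}/\mu)^{2n}\le(p/\mu)^{22n}$ pairs. By Bernstein's inequality, the deviation at one pair exceeds $C_1\beta/2$ with probability at most $2(p/\mu)^{-cC_1^2n}$. For large $C_1$, the union of these events has probability at most $p^{-7}$.

Next, $\tanh$ and $\sech^2$ are bounded by $1$ and are $1$-Lipschitz. So $Y_{\bu,\bv}(\bx)$ is Lipschitz in each of $\bu,\bv$ with constant $L(\bx)=4(1+\|\bx\|)^3/\mu$, and $\E L\lesssim n^{3/2}/\mu\le p^2/\mu$. By Markov's inequality, $\frac1p\sum_iL(\bx_i)\lesssim p^9/\mu$ with probability at least $1-p^{-7}$. Rounding $(\bu,\bv)$ to the net then changes the deviation by at most $C/p\le C_1\beta/2$. This proves \eqref{eq:uniform}.

Row $j$ of $\cC(\bx_i)$ is obtained from $\bx_i$ by a permutation of coordinates that depends only on $j$. Such a permutation does not change the supremum in \eqref{eq:uniform}, so the bound holds for each of the $n$ rows. Averaging over the rows bounds both $\bv^\top(\frac1n\nabla f_o-\nabla F)(\bu)$ and $\mu\,\bv^\top(\frac1n\nabla^2f_o-\nabla^2F)(\bu)\,\bv$ by $C_1\beta$ in absolute value.

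(b) The eigenvalues of the circulant matrix $\theta\bSig$ are $\frac1p\sum_i|\langle\bm\zeta_k,\bx_i\rangle|^2$, where $\bm\zeta_1,\dots,\bm\zeta_n$ are the unit Fourier vectors. The summands have mean $\theta$ and sub-exponential norm $O(1)$. Apply Bernstein's inequality with $t=C_1\sqrt{(\log p)/p}\le1$ and take a union bound over $k$.

(c) For $k<n$, entry $k$ of $p\nabla\phi_o(\bm0)$ is $\sum_{i\le p}\sum_{j\le n}x_{i,j-k}\tanh(x_{i,j}/\mu)$. These $np$ terms are centered and have sub-Gaussian norm $O(1)$. Each shares a variable with at most two others, so greedy coloring splits them into three classes of independent terms. By Hoeffding's inequality on each class, the sum is at most $C_1\sqrt{np\log p}$ in absolute value, with probability at least $1-6p^{-8}$. A union bound over $k$ gives $\|\nabla\phi_o(\bm0)\|\le C_1n\sqrt{(\log p)/p}$. \qed

\subsection{Proof of Lemma~\ref{lem:form}}

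Condition \eqref{eq:p-gen} implies $p\ge1/\mu$, and hence $\log(p/\mu)\le2\log p$. In both cases, therefore,
\[
\theta\alpha\le\beta\le(2/C_\star)^{1/2}\,\theta\xi n^{-3/2}.
\]
For large $C_\star$, Lemma~\ref{lem:conc} thus applies and gives $\|\bSig-\bI\|\le C_1\alpha\le1/2$. Since $|t^{-1/2}-1|\le|t-1|$ for $t\ge1/2$, we get $\|\bA-\bI\|\le C_1\alpha$. In the general case \eqref{eq:p-gen} also gives $\alpha/\mu\le C_\star^{-1/2}\xi n^{-3/2}$, while in the orthogonal case $\bA=\bI$. The bound on $\delta$ follows for large $C_\star$.

Because $\bm0\preceq\nabla^2f_o\preceq(n\theta/\mu)\bSig$, the map $\nabla f_o$ is $(2n\theta/\mu)$-Lipschitz. It vanishes at $\bm0$, and $\|\bA\bh\|\le2$. As $\nabla f(\bh)=\bA\nabla f_o(\bA\bh)$, we obtain
\begin{equation}\label{eq:perturb}
\|\nabla f(\bh)-\nabla f_o(\bh)\|
\le\|\bA-\bI\|\,\|\nabla f_o(\bA\bh)\|+\|\nabla f_o(\bA\bh)-\nabla f_o(\bh)\|
\le\frac{6n\theta}\mu\|\bA-\bI\|.
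\end{equation}
With Lemma~\ref{lem:conc}(a), this gives the first identity in \eqref{eq:form}. The second follows from the chain rule and $[\bJ\nabla F(\bh)]_k=a_kh_k-r_ka_nh_n=(a_k-a_n)w_k$.

Finally, on the basin we have
\[
\gamma\ge\frac{c_0\theta\xi h_n^2}{2(\mu+\|\bw\|)},\qquad\frac\delta{h_n}\le10^{-3}c_0\theta\xi h_n^2,
\]
because $\|\bw\|_\infty^2\le h_n^2/(1+\xi)$ and $n^{-1/2}\le h_n$. The first two claims in \eqref{eq:gamma} follow, since $\mu+\|\bw\|\le2$ always and $\mu+\|\bw\|\le7\|\bw\|$ on $\cQ_1$. The third holds because $h_n^2-\|\bw\|_\infty^2\ge3/4$ and $\mu+\|\bw\|\le3\mu/2$ on $\cQ_2$. \qed

\subsection{Proof of Theorems~\ref{thm:orth} and~\ref{thm:gen}}

\paragraph{Directional gradient.}
On $\cQ_1$, \eqref{eq:form} and \eqref{eq:gamma} give
\[
\frac{\bw^\top\nabla\phi(\bw)}{\|\bw\|}\ge n\Big(\gamma\|\bw\|-\frac\delta{h_n}\Big)\ge\frac{c_0\theta\xi\,nh_n^2}{15}\ge\frac{c_0\theta\xi}{15}.
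\]

\paragraph{Strong convexity.}
Let $\bw\in\cQ_2$ and let $\bs\in\R^{n-1}$ be a unit vector. Put $\bb=\bJ^\top\bs$, so that $\bar\bb=\bs$ and $\|\bb\|\le1/h_n\le\sqrt2$. With $\bu=\bA\bh$ and $\bv=\bA\bb$, the chain rule reads
\[
\bs^\top\nabla^2\phi(\bw)\bs=\bv^\top\nabla^2f_o(\bu)\bv-\frac{\|\bb\|^2}{h_n}[\nabla f(\bh)]_n .
\]
Since $\|\bA-\bI\|\le\mu\delta/(6\theta)\le\mu/4$, we have $\|\bar\bu\|\le\mu/2$, $\|\bar\bv\|\ge1/2$ and $\|\bu\|,\|\bv\|\le2$. Also $|[\nabla f(\bh)]_n|\le n(\E|x_n|+\delta)\le2n\theta$ by \eqref{eq:form}. Lemmas~\ref{lem:pop}(b) and~\ref{lem:conc}(a), with $\delta\le10^{-3}\theta$ and $\mu\le10^{-3}$, now yield
\[
\bs^\top\nabla^2\phi(\bw)\bs\ge n\Big(\frac\theta{32\mu}-\frac{4\delta}\mu-6\theta\Big)\ge\frac{n\theta}{50\mu}.
\]

\paragraph{The minimizer.}
No point of $\cQ_1$ is a local minimizer, because moving toward $\bm0$ stays in $\cQ_1\cup\cQ_2$ and decreases $\phi$. On the ball $\cQ_2$, strong convexity gives exactly one local minimizer $\bw^\star$. It is interior, since the boundary of $\cQ_2$ lies in $\cQ_1$, and so $\nabla\phi(\bw^\star)=\bm0$. Strong convexity, Lemma~\ref{lem:conc}(c) and \eqref{eq:perturb} at $\bh=\be_n$ then give
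\[
\|\bw^\star\|\le\frac{50\mu}{n\theta}\|\nabla\phi(\bm0)\|\lesssim\mu\alpha+\|\bA-\bI\|.
\]
This is $O(\mu\alpha)$ in the orthogonal case and $O(\alpha)$ in the general case. \qed

\section{Proofs for Section~\ref{sec:outline-mgd}}\label{app:mgd}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $\by=\bh-\eta\,\partial f(\bh)$ be the iterate before normalization. By \eqref{eq:form} and $0\le a_k\le\theta/\mu$,
\[
\Big|\frac{y_n}{h_n}-1\Big|
=n\eta\,\Big|a_n-\sum_{k\le n}a_kh_k^2+\frac{d_n}{h_n}-\bh^\top\bd\Big|
\le n\eta\Big(\frac\theta\mu+2\sqrt n\,\delta\Big)\le\frac12 .
\]
So $y_n>0$, and $\tau:=n\eta h_n/y_n$ lies between $n\eta/2$ and $2n\eta\le\mu/(2\theta)$. Since $\bJ\bh=\bm0$,
\[
\br^+-\br=\frac{\bar\by-y_n\br}{y_n}=\frac{\bJ\by}{y_n}=-\frac{\eta}{y_n}\bJ\nabla f(\bh)=-\frac\tau{h_n}(\bD\bw+\bJ\bd),
\]
which is \eqref{eq:step}. \qed

\subsection{Proof of Theorem~\ref{thm:mgd}}

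By symmetry it suffices to treat $\cS_\xi^{(n+)}$. In \eqref{eq:step}, the matrix $\bI-\tau\bD$ is diagonal with entries in $[0,1-\tau\gamma]$. Also $\|\bJ\bd\|_\infty\le2\delta$, because $\|\br\|_\infty\le1$, and $\|\bJ\bd\|\le\delta/h_n$. Therefore
\begin{align}
\|\br^+\|_\infty&\le(1-\tau\gamma)\|\br\|_\infty+2\tau\delta/h_n,\label{eq:inf}\\
\|\br^+\|&\le(1-\tau\gamma)\|\br\|+\tau\delta/h_n^2.\label{eq:two}
\end{align}
We apply the three bounds in \eqref{eq:gamma} in turn.

\paragraph{Staying in the basin.}
The last term of \eqref{eq:inf} is at most $\tau\gamma/2$. Hence $\|\br^+\|_\infty\le\max\{\|\br\|_\infty,1/2\}\le(1+\xi)^{-1/2}$, that is, $\bh^+\in\cS_\xi^{(n+)}$.

\paragraph{Convergence in $\cQ_1$.}
Here \eqref{eq:two} gives
\[
\|\br\|-\|\br^+\|\ge\frac\tau{h_n}\Big(\gamma\|\bw\|-\frac\delta{h_n}\Big)\ge\frac{c_0}{15}\,\tau\theta\xi h_n\ge\frac{c_0}{30}\,\eta\theta\xi\sqrt n .
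\]
Initially $\|\br\|\le\sqrt n$, so an iterate reaches $\cQ_2$ within $\lceil30/(c_0\eta\theta\xi)\rceil$ steps.

\paragraph{Convergence in $\cQ_2$.}
Let $r_\star=2\delta/\gamma_0=4\mu\delta/(c_0\theta)\le\rho$. Since $\gamma\ge\gamma_0$ and $h_n^2\ge1/2$, \eqref{eq:two} gives
\[
\|\br^+\|-r_\star\le(1-\tau\gamma_0)\,(\|\br\|-r_\star).
\]
In particular $\|\br^+\|\le\max\{\|\br\|,\rho\}$. The norm $\|\bw\|=\|\br\|/\sqrt{1+\|\br\|^2}$ increases with $\|\br\|$ and does not exceed it, so the iterates remain in $\cQ_2$. On entry $\|\br\|\le\mu$. After $t$ more steps, therefore,
\[
\|\br\|\le r_\star+\mu\exp\Big(-\frac{c_0n\theta\eta}{4\mu}\,t\Big),
\]
and the last term is at most $\epsilon$ once the total number of steps satisfies \eqref{eq:T}. Moreover $r_\star\lesssim\mu\beta/\theta+\alpha\lesssim\varepsilon_p$, as $p\ge1/\mu$. Finally, if $\omega$ is the angle between $\bh$ and $\be_n$, then $\|\bh-\be_n\|\le\omega\le\tan\omega=\|\br\|$. \qed

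\subsection{Proof of Lemma~\ref{lem:init}}

Write the random point as $\bz/\|\bz\|$ with $\bz\sim\mathcal N(\bm0,\bI)$. Rescaling the integration variable $z_i$ by $\sqrt{1+\xi}$ gives
\[
\Prob\Big(|z_i|\ge\sqrt{1+\xi}\,\max_{j\ne i}|z_j|\Big)
=\sqrt{1+\xi}\;\E\Big[e^{-\xi z_i^2/2}\,\mathbf 1\{|z_i|=\|\bz\|_\infty\}\Big].
\]
These $n$ events are almost surely disjoint. Their union thus has probability $\sqrt{1+\xi}\,\E[W^{-2\xi}]$, where $W=\exp(\|\bz\|_\infty^2/4)$. We have $\E W\le n\,\E e^{z_1^2/4}=\sqrt2\,n$. By Jensen's inequality, $1+\xi\ge2^\xi$ and $n\ge2$, the probability is at least $2^{\xi/2}(\sqrt2\,n)^{-2\xi}\ge n^{-5\xi/2}$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

The rotated starting points $\bU\bq^{(0)}$ are again independent and uniform. By Lemma~\ref{lem:init}, one of them lies in some $\cS_\xi^{(i\pm)}$ with probability at least $1-2^{-K}$. For that run, \eqref{eq:cancel} gives $\cC(\bg)\hginv=\bA\bh^{(T)}$. The vector $\cC(\bg)^{-1}\be_i$ is a cyclic shift of $\ginv$, so Theorem~\ref{thm:mgd} and Lemma~\ref{lem:form} yield
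\[
\dist(\hginv,\ginv)\le\big\|\cC(\bg)^{-1}(\bA\bh^{(T)}\mp\be_i)\big\|
\le\frac{\|\bA-\bI\|+\|\bh^{(T)}\mp\be_i\|}{\sigma_{\min}(\cC(\bg))}
\le\frac{C\varepsilon_p+\epsilon}{\sigma_{\min}(\cC(\bg))},
\]
as claimed. \qed

\end{document}
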